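# Fourier Sampling Adapted to a Partially Known Support and Application to Ultrasound Multiplexing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uniform guarantees for stable sparse recovery from Fourier samples multiply the sparsity by logarithmic factors, even for frequencies that are known in advance. We show that known frequencies escape these factors when the sampling instants are adapted to them. Given a set $J_0$ of frequencies of the $n$-point discrete Fourier transform, $k\ge1$ and $0<\varepsilon\le1/2$, we select at most $(1+\varepsilon)|J_0|+k(\varepsilon^{-1}\log 2n)^{O(\log(1/\varepsilon))}$ distinct rows. From these rows, convex programming recovers all jointly sparse signals supported on $J_0$ and any $k$ further frequencies. The noise amplification is polynomial in $1/\varepsilon$ and independent of $n$. The coefficient of $|J_0|$ cannot be smaller than one. If the rows may be weighted, $O(|J_0|+k\log^7 n)$ of them give a two-sided restricted isometry with any fixed distortion. For large arrays and sufficiently few unknown frequencies, we deduce a time multiplexer with a nearly minimal number of cables.**

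***Index Terms*—Compressed sensing, joint sparsity, partially known support, Landau rate, ultrasound.**

## I. Introduction

In the multiple measurement vectors problem, one recovers a row-sparse matrix $X\in\mathbb C^{n\times N}$ from $Y=AX+E$. Following work on single vectors [2]–[4], Besson *et al.* [1] assume that the support is $J_0\cup J_1$, where $J_0$ is known and $|J_1|\le k$. Their hard thresholding guarantee requires a restricted isometry property (RIP) of order at least $|J_0|+3k$. In their ultrasound (US) application, $J_0$ is the passband of the probe. It carries most of the energy and is known before anything is acquired, but only the decoder uses it.

This suggests a question. *If the sampler may also use $J_0$, how many Fourier samples does a known frequency cost in the presence of unknown ones?*

For Gaussian matrices, known indices carry no logarithmic factor [5]. For the discrete Fourier transform (DFT), the RIP of order $r$ has been studied extensively [6], [7]. The recent bound of Burstein, Iosevich and Krause [8] is $O(r\log(2r)\log(2en/r))$ random rows. At $r=|J_0|+3k$, these logarithms multiply $|J_0|$. Taking $|J_0|+2k$ consecutive rows gives uniqueness, but such matrices can be exponentially ill-conditioned [9].

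When the support is completely known, $(1+\varepsilon)|J_0|$ well-chosen rows are stable. This follows from the barrier method of Batson, Spielman and Srivastava [10] and its unweighted versions [11], [12]. Randomized barrier methods appear in [13]–[15]. These results control a fixed subspace and give no guarantee for an additional, unknown frequency.

In this work, we prove that the two costs add: $1+\varepsilon$ samples per known frequency and, for fixed $\varepsilon$, polylogarithmically many per unknown frequency. To our knowledge, no such uniform stability guarantee was available for arbitrary $J_0$, even with a large constant in place of $1+\varepsilon$. Section II proves this result and a two-sided version for hard thresholding. Section III applies it to multiplexing, and Section IV concludes.

## II. Fourier Sampling with Partially Known Support

### A. Notation

Let $n\ge2$ and $\ell=\log(2n)$. The letter $C$ denotes absolute constants that may change between occurrences. Unmarked norms are Euclidean or operator norms. The matrix $X_{(J)}$ keeps the rows of $X$ indexed by $J$, and $\|X\|_{2,1}$ is the sum of the row norms.

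For $j,t\in\mathbb Z_n$, put $e_j(t)=\exp(2\pi\mathrm ijt/n)$ and $f_x=\sum_jx_je_j$. For $\Omega\subset\mathbb Z_n$, define
$$A_\Omega=|\Omega|^{-1/2}\big(e_j(t)\big)_{t\in\Omega,\,j\in\mathbb Z_n}.$$
The uniform mean of a function is $\langle g\rangle=n^{-1}\sum_tg(t)$.

Write $d=|J_0|$ and $u(t)=(\overline{e_j(t)})_{j\in J_0}$. Splitting $x$ into its parts $x_0$ on $J_0$ and $x_1$ on the complement $\bar J_0$ gives $f_x=u^*x_0+f_{x_1}$. We have
$$\|u(t)\|^2=d,\qquad\langle uu^*\rangle=I,\qquad\langle ue_j\rangle=0\quad(j\notin J_0).$$
For an integer $s\ge1$, let $\mathcal S$ be the set of vectors $z$ supported on $\bar J_0$ with $\|z\|\le1$ and $\|z\|_1\le\sqrt s$.

A *density* is a positive function $\nu$ with $\langle\nu\rangle=1$. It gives probability $\nu(t)/n$ to $t$. In an *adaptive sample* $t_1,\dots,t_m$, each $t_i$ is drawn from a density $\nu_i$ determined by the earlier points. Its weights and empirical mean are
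$$\omega_i=1/\nu_i(t_i),\qquad[g]=\frac1m\sum_i\omega_ig(t_i).$$
Given the past, $\omega_ig(t_i)$ has mean $\langle g\rangle$.

### B. Stable Recovery

We first state the main result. Its proof is completed in Section II-F.

**Theorem 1.** *Let $J_0\subset\mathbb Z_n$, $k\ge1$ and $0<\varepsilon\le1/2$. There is a set $\Omega\subset\mathbb Z_n$ with*
$$|\Omega|\le(1+\varepsilon)|J_0|+k(\ell/\varepsilon)^{C\log(1/\varepsilon)}\tag{1}$$
*such that, for every $N$ and every $X\in\mathbb C^{n\times N}$,*
$$\|X\|_F\le\varepsilon^{-C}\|A_\Omega X\|_F+\frac{\|X_{(\bar J_0)}\|_{2,1}}{4\sqrt k}.\tag{2}$$
*A randomized algorithm finds such a set with probability at least $3/4$, using polynomially many operations of exact linear algebra.*

Inequality (2) is a null space property for the joint-sparse form of the decoder in [2].

**Corollary 1.** *Let $\Omega$ satisfy (2), and let $Y=A_\Omega X+E$ with $\|E\|_F\le\eta$. Every minimizer $\hat X$ of $\|Z_{(\bar J_0)}\|_{2,1}$ subject to $\|A_\Omega Z-Y\|_F\le\eta$ satisfies*
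$$\|\hat X-X\|_F\le4\varepsilon^{-C}\eta+\frac{\mathrm{tail}_k(X)}{\sqrt k},\tag{3}$$
*where $\mathrm{tail}_k(X)$ is the sum of the row norms outside $J_0$, omitting the $k$ largest.*

*Proof.* Put $H=\hat X-X$. Minimality gives $\|H_{(\bar J_0)}\|_{2,1}\le2\sqrt k\|H\|_F+2\,\mathrm{tail}_k(X)$. Feasibility gives $\|A_\Omega H\|_F\le2\eta$. Apply (2) to $H$. □

At least $|J_0|$ rows are needed, which is the discrete Landau bound. Adapting the rows to $J_0$ is also necessary, as the following standard packing argument shows.

**Proposition 1.** *Let $A\in\mathbb C^{m\times n}$ have unit-norm columns. If $\|Ax\|\ge c\|x\|$ on every support of size $2p\le n$, where $c>0$, then*
$$m\ge\frac{p\log(n/4p)}{4\log(1+2/c)}.$$

*Proof.* There are at least $(n/4p)^{p/2}$ sets of size $p$ with pairwise intersections smaller than $p/2$ [16, Lemma 10.12]. By averaging over signs, each supports a vector with entries $\pm p^{-1/2}$ and $\|Ax\|\le1$. These vectors are at distance at least one from each other. Their images are $c$-separated in the unit ball of $\mathbb R^{2m}$, so there are at most $(1+2/c)^{2m}$ of them. □

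Independent uniform rows also fail for some fixed supports. If $d$ divides $n$ and $J_0$ consists of the multiples of $n/d$, the samples must meet every residue class modulo $d$. This takes about $d\log d$ draws.

### C. Adaptive Samples

Let $\xi_i$ denote independent uniform signs. We use the symmetrization, contraction and decoupling inequalities for such signs, and the following results.

**Lemma 1** ([16, Lemma 12.36], after [6]; [17, Corollary 1.3]; [18, Theorem 5.1.1])**.**

*(a) If $a\in\mathbb C^{m\times n}$ and $s\le m\le n$, then, with suprema over $s$-sparse unit vectors,*
$$\mathbb E\sup_z\Big|\sum_i\xi_i|(az)_i|^2\Big|\le C\ell^2\sqrt s\,\max_{i,j}|a_{ij}|\,\sup_z\|az\|.$$

*(b) Let a $p\times q$ matrix martingale start at zero. Suppose its increments have norm at most $R$ and both predictable quadratic variations have norm at most $R^2$. Its norm ever reaches $\tau R$ with probability at most $(p+q)\exp(-\tau^2/(2+2\tau/3))$.*

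*(c) Independent positive semidefinite matrices $Y_i$ of size at most $n$ and norm at most $R$ satisfy $\mathbb E\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+R\log n$.*

The next lemma controls correlations with all of $\mathcal S$. The essential point is that $T/m$ carries no logarithm.

**Lemma 2.** *Let $\nu\ge1/2$ be a fixed density and let $\lambda>0$. Consider an adaptive sample with $\nu_i\ge\lambda\nu$ and $2s\ell^7\le m\le n$. Put $\Delta=(s\ell^7/m)^{1/2}$.*

*(i) Suppose $h_z=\sum_jz_jh_j$, with $|h_j(t)|\le K$ and $\langle|h_z|^2\rangle\le K^2$ on $\mathcal S$. Then*
$$\mathbb E\sup_{z\in\mathcal S}\big|[h_z\bar f_z]-\langle h_z\bar f_z\rangle\big|\le CK\Delta/\lambda.$$

*(ii) Suppose $v$ is vector-valued, with $\|\langle vv^*\rangle\|\le K^2$ and $\|v(t)\|^2\le T\nu(t)$. Then*
$$\mathbb E\sup_{z\in\mathcal S}\big\|[vf_z]-\langle vf_z\rangle\big\|\le\frac C\lambda\Big(\frac Tm+K^2\Delta\Big)^{1/2}.$$

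*Proof.* We first reduce to independent points. Given the sample, keep each $t_i$ independently with probability $\lambda\nu(t_i)/\nu_i(t_i)$, and let $\chi_i$ indicate that it is kept. Whatever the past, the probability of drawing and keeping $t$ is $\lambda\nu(t)/n$.

For any function $\Xi$, the variables $\chi_i\Xi(t_i)/(\lambda\nu(t_i))$ are therefore independent with mean $\langle\Xi\rangle$. Their conditional expectations given the whole sample are $\omega_i\Xi(t_i)$. Jensen's inequality, symmetrization and contraction give, for any seminorm,
$$\mathbb E\|[\Xi]-\langle\Xi\rangle\|\le\frac2\lambda\mathbb E\Big\|\sum_i\xi_iw_i\Xi(t_i')\Big\|.\tag{4}$$
Here the $t_i'$ are independent with density $\nu$, and $w_i=1/(m\nu(t_i'))\le2/m$.

For $m\times n$ matrices whose columns in $J_0$ vanish, define
$$\|a\|_\star=\max\Big\{\sqrt m\max_{i,j}|a_{ij}|,\ \sup_{\mathcal S}\|az\|\Big\},\qquad\Delta_0=\ell^2\sqrt{s/m}.$$
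The set $\mathcal S$ lies in twice the convex hull of the $s$-sparse unit vectors on $\bar J_0$, and the $2s$-sparse ones lie in $\sqrt2\mathcal S$. Lemma 1(a), applied at order $2s$, thus also holds with suprema over $\mathcal S$. Normalization and polarization give
$$\mathbb E_\xi\sup_{\mathcal S}\Big|\sum_i\xi_i\overline{(az)_i}(bz)_i\Big|\le C\Delta_0\|a\|_\star\|b\|_\star.\tag{5}$$

Take $a_{ij}=\sqrt{w_i}e_j(t_i')$ and $b_{ij}=\sqrt{w_i}h_j(t_i')$ for $j\notin J_0$. By symmetrization and Lemma 1(a), the quantity $V^2=\mathbb E\sup_{\mathcal S}\|bz\|^2$ satisfies $V^2\le K^2+C\Delta_0KV$. Hence $\mathbb E\|b\|_\star^2\le CK^2$, and likewise $\mathbb E\|a\|_\star^2\le C$. Now (4) and (5) prove (i).

For (ii), let $\Gamma$ be the Gram matrix of the vectors $v_i=\sqrt{w_i}v(t_i')$. Then $\Gamma_{ii}\le T/m$, and Lemma 1(c) gives $\mathbb E\|\Gamma\|\le2K^2+T\ell/m$. Separate the diagonal terms and decouple the rest [16, Theorem 8.11]:
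$$\mathbb E_\xi\sup_{\mathcal S}\Big\|\sum_i\xi_iv_i(az)_i\Big\|^2\le\frac Tm\|a\|_\star^2+4\,\mathbb E_{\xi,\xi'}\sup_{\mathcal S}\Big|\sum_i\xi_i\overline{(az)_i}(b'z)_i\Big|,$$
where $b'=\Gamma\operatorname{diag}(\xi')a$. Every row of $\Gamma$ has norm at most $\|\Gamma\|$. Hoeffding's inequality for the entries of $b'$ therefore gives $\mathbb E_{\xi'}\|b'\|_\star\le C\sqrt\ell\|\Gamma\|\|a\|_\star$. By (5), the right-hand side is at most
$$\big(T/m+C\|\Gamma\|\Delta/\ell\big)\|a\|_\star^2.$$
Take square roots, apply Cauchy–Schwarz, and use (4). □

We also need a variant of the randomized barrier method of [13], [14] whose densities are bounded below.

**Lemma 3.** *Let $0\prec\Sigma=\langle vv^*\rangle\preceq I$ and $0<\delta<1$. There is an adaptive sample of size $m$, with $\nu_i\ge1/2$, such that $\|[vv^*]-\Sigma\|\le\delta$ with probability at least $1-48\operatorname{tr}\Sigma/(\delta^2m)$.*

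*Proof.* With $v_h=v(t_h)$, define
$$G_i^\pm=\Big(\frac\delta2\Big(I+\frac im\Sigma\Big)\mp\frac1m\sum_{h\le i}(\omega_hv_hv_h^*-\Sigma)\Big)^{-1},\qquad\Psi_i=\operatorname{tr}\big(\Sigma(G_i^++G_i^-)\big).$$
As long as $\Psi_i\le\delta m/12$, use the density
$$\nu_{i+1}=\frac12+\frac{v^*(G_i^++G_i^-)v}{2\Psi_i}.$$
After the first violation, sample uniformly.

Before that time, fix $G=G_i^\pm\succ0$ and put $S=G^{1/2}\Sigma G^{1/2}\preceq\Psi_iI$. The next matrix is $G^{1/2}(I-H)^{-1}G^{1/2}$, where
$$mH=\pm(P-S)-\delta S/2,\qquad P=\omega_{i+1}G^{1/2}v_{i+1}v_{i+1}^*G^{1/2}.$$
Conditionally, $\mathbb EP=S$ and $\|P\|\le2\Psi_i$. Thus
$$\|H\|\le1/6,\qquad\mathbb EH=-\frac{\delta S}{2m},\qquad\mathbb EH^2\preceq\frac{3\Psi_iS}{m^2}.$$
Positivity is preserved, and $\mathbb E(I-H)^{-1}\preceq\mathbb E(I+H+2H^2)\preceq I$.

The stopped process $\Psi_i$ is therefore a nonnegative supermartingale starting at $4\operatorname{tr}\Sigma/\delta$. The maximal inequality bounds the probability of a violation as claimed. If none occurs, $G_m^\pm\succ0$ gives the conclusion. □

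### D. Restricted Isometry and Hard Thresholding

These lemmas already give an additive bound with a larger leading constant.

**Theorem 2.** *Let $J_0\subset\mathbb Z_n$, $s\ge1$ and $0<\delta<1$. There is a matrix $A$, made of at most*
$$C\big(\delta^{-2}|J_0|+\delta^{-4}s\ell^7\big)$$
*distinct DFT rows with positive weights, such that*
$$(1-\delta)\|X\|_F^2\le\|AX\|_F^2\le(1+\delta)\|X\|_F^2$$
*whenever $X$ has at most $s$ nonzero rows outside $J_0$.*

*Proof.* If the bound exceeds $n$, use all rows. Otherwise, apply Lemma 3 with $v=u$ and accuracy $\delta/2$, sampling uniformly if $J_0$ is empty. Apply Lemma 2 to this sample with $\nu=1$, $\lambda=1/2$, $h_z=f_z$, $v=u$ and $T=d$. With positive probability,
$$\|[uu^*]-I\|,\qquad\sup_{\mathcal S}\|[uf_z]\|,\qquad\sup_{\mathcal S}\big|[|f_z|^2]-\|z\|^2\big|$$
are all at most $\delta/2$. Each column $x$ of $X$ then satisfies
$$\big|[|f_x|^2]-\|x\|^2\big|\le\tfrac\delta2(\|x_0\|+\|x_1\|)^2\le\delta\|x\|^2.$$
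Merge repeated points by adding their weights in the empirical mean. □

Let $\mathcal H$ keep the rows in $J_0$ and the $k$ largest other rows. The unit-step form of the hard thresholding algorithm in [1] is $X^{i+1}=\mathcal H(X^i+A^*(Y-AX^i))$, with $X^0=0$. The usual argument [19] applies.

**Corollary 2.** *Take $A$ from Theorem 2 with $s=3k$ and $\delta=1/4$. If $X$ has at most $k$ nonzero rows outside $J_0$ and $Y=AX+E$, then*
$$\|X^i-X\|_F\le2^{-i}\|X\|_F+5\|E\|_F.$$

*Proof.* Let $J$ be the union of $J_0$ and the supports of $X$, $X^i$ and $X^{i+1}$. Since $\mathcal H$ is a nearest-point map,
$$\|X^{i+1}-X\|_F\le2\big\|\big((I-A^*A)(X^i-X)+A^*E\big)_{(J)}\big\|_F\le\tfrac12\|X^i-X\|_F+\sqrt5\|E\|_F.$$
Iterate. □

### E. Estimating the Known Part

To reach the coefficient $1+\varepsilon$, we build a linear estimator of $x_0$ from about $d$ samples. An unknown frequency leaks into its output, and Lemma 2(i) requires this leakage to be bounded pointwise. We obtain such a bound up to a remainder of small Frobenius norm, which Lemma 2(ii) can absorb.

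The construction is related to recursive least squares and to the sequential sampling in [15]. Its update is arranged so that the leakage is a martingale.

**Lemma 4.** *Let $0<\mu\le\varepsilon\le1/20$, $d\ge\mu^{-6}$ and $m_*=\lceil(1+4\varepsilon)d\rceil\le n$. Put*
$$m=m_*-\lceil\mu m_*\rceil,\qquad\sigma_i=1-i/m_*,\qquad K=(\ell/\mu)^{C_0\log(1/\mu)},$$
*where $C_0\ge10$ is a sufficiently large absolute constant. There are an adaptive sample of size $m$ with $\nu_i\ge\varepsilon$, matrices $0\preceq Q_i\preceq I$, and matrices $L_i\in\mathbb C^{d\times m}$ with the following properties. Writing $y(g)=(\sqrt{\omega_i/d}\,g(t_i))_{i\le m}$, we always have*
$$(I-Q_i)x_0=L_iy(u^*x_0),\qquad\|L_i\|^2\le\frac4{\varepsilon\sigma_i^5}.\tag{6}$$
*With probability at least $0.9$, the following also hold:*

*(a) $\operatorname{tr}Q_i\le2\sigma_id$ for all $i\le m$, and no point is drawn more than $K$ times.*

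*(b) $L_m=L'+L''$, where $\|L''\|_F^2\le100\mu d$, $\|L'\|\le K$, and*
$$|u(t)^*L'y(e_j)|\le K\qquad(t\in\mathbb Z_n,\ j\notin J_0).$$

*Proof.* *1) Construction:* Start from $Q_0=I$ and $L_0=0$. At step $i$, write $Q=Q_{i-1}$ and $\bar a_i=1/(m_*-i+1)$. Set $a_i=\bar a_i$ if $\operatorname{tr}Q\le(1-\varepsilon)(m_*-i)$, and $a_i=0$ otherwise. With $b_i=a_i/(1-a_i)$, use the density
$$\nu_i=1-b_i\operatorname{tr}Q+b_iu^*Qu\ \ge\ \varepsilon+b_iu^*Qu.\tag{7}$$
Put $u_i=u(t_i)$ and
$$R_i=\omega_iu_iu_i^*,\qquad D_i=a_iQ(I-R_i),\qquad c_i=a_i\sqrt{d\omega_i}\,Qu_i.$$
With $\mathbf 1_i$ the $i$th coordinate vector, update
$$Q_i=(1-a_i)Q+D_iQ,\qquad L_i=(I+D_i)L_{i-1}+c_i\mathbf 1_i^*.$$

By (7),
$$a_i\omega_iu_i^*Qu_i\le1-a_i.\tag{8}$$
Hence $a_iQR_iQ\preceq(1-a_i)Q$, and inductively $0\preceq Q_i\preceq Q\preceq I$. The first part of (6) follows by induction from
$$(I+D_i)(I-Q)+a_iQR_i=I-Q_i.$$
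We will repeatedly use
$$\mu\le\sigma_m\le2\mu,\qquad a_id\le b_id\le1/\sigma_i,\qquad\sum_{h\le i}\bar a_h\le\log(1/\sigma_i).$$

*2) Operator norm:* Fix $i$ and put $\gamma=\varepsilon\sigma_i/4$. At a step $h\le i$, abbreviate $a=a_h$ and $Q=Q_{h-1}$, and set
$$F=aQ^{1/2}R_hQ^{1/2},\qquad Z=(1-a)I+aQ-F.$$
Then
$$Q_h=Q^{1/2}ZQ^{1/2},\quad(I+D_h)Q^{1/2}=Q^{1/2}(Z+aI),\quad c_hc_h^*=ad\,Q^{1/2}FQ^{1/2}.$$
Equation (7) gives $\|F\|\le(1-a)/(1+\varepsilon\sigma_i)$. Thus $\gamma I\preceq Z\preceq I$ and $F\preceq I-Z\preceq(Z-Z^2)/\gamma$. Also $a\le\gamma$, since $d\ge\mu^{-6}$. For every $\kappa\ge1/(\gamma\sigma_i)$, it follows that
$$\kappa(Z+aI)^2+adF\preceq\kappa(1+3a)Z.$$
Column $h$ of $L_{h-1}$ is zero. Therefore $L_{h-1}L_{h-1}^*\preceq\kappa Q_{h-1}$ implies $L_hL_h^*\preceq\kappa(1+3a_h)Q_h$. Since $\prod_{h\le i}(1+3a_h)\le\sigma_i^{-3}$, this completes (6).

*3) Trace and multiplicities:* Put $\pi_i=\prod_{h\le i}(1-a_h)\ge\mu$. The process $\operatorname{tr}Q_i/\pi_i$ is a martingale starting at $d$. By (8), its increments have conditional variance at most $\mu^{-2}$. Kolmogorov's inequality shows that it stays below $(1+\varepsilon)d$, except with probability $m/(\mu\varepsilon d)^2\le0.01$.

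On that event, $a_i=\bar a_i$ for all $i$. Indeed, if this holds before step $i$, then $\pi_{i-1}=\sigma_{i-1}$ and
$$\operatorname{tr}Q_{i-1}\le\frac{1+\varepsilon}{1+4\varepsilon}(m_*-i+1)\le\frac{(1+\varepsilon)^2}{1+4\varepsilon}(m_*-i)\le(1-\varepsilon)(m_*-i).$$
This proves the trace bound.

Since $\nu_i\le2/\mu$ and $m\le n$, a given point is drawn at least $p$ times with probability at most $(2/\mu)^p/p!$. For $p=\lceil C\ell/\mu\rceil\le K$, a union bound gives failure probability below $0.01$. This proves (a).

*4) Picard expansion:* Write $L_i=\sum_{r\ge0}L_i^{(r)}$, a finite sum, where
$$L_i^{(0)}=\sum_{h\le i}c_h\mathbf 1_h^*,\qquad L_i^{(r+1)}=\sum_{h\le i}D_hL_{h-1}^{(r)}.$$
We have $c_hc_h^*\preceq(Q_{h-1}-Q_h)/\mu$. Consequently $\|L_i^{(0)}\|^2\le1/\mu$ and $\|L_i^{(0)}\|_F^2\le d/\mu$.

Given the past, $D_i$ has mean zero. From (8), $\omega_i\le1/\varepsilon$ and $\|u_i\|^2=d$, we obtain the conditional bounds
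$$\mathbb ED_i^*D_i\preceq\bar a_iI,\qquad\mathbb ED_iD_i^*\preceq\frac{\bar a_i}{\varepsilon\mu}I,\qquad\|D_i\|\le\frac1{\varepsilon\mu}.\tag{9}$$
Orthogonality of martingale increments gives
$$\mathbb E\|L_i^{(r+1)}\|_F^2\le\sum_{h\le i}\bar a_h\,\mathbb E\|L_{h-1}^{(r)}\|_F^2.$$
Iterating,
$$\mathbb E\|L_m^{(r)}\|_F^2\le\frac d\mu\frac{\log^r(1/\mu)}{r!}\le d\mu^{-5}4^{-r}.$$
Let $r_0=\lceil3\log_2(1/\mu)\rceil$, $L'=\sum_{r\le r_0}L_m^{(r)}$ and $L''=L_m-L'$. Minkowski's inequality gives $\mathbb E\|L''\|_F^2\le\mu d$. The bound on $L''$ therefore holds with probability at least $0.99$.

*5) Pointwise leakage:* For $j\notin J_0$, define
$$\phi^{(r)}_{i,j}(t)=u(t)^*L_i^{(r)}y(e_j),\qquad\phi^{(-1)}_{i,j}=-e_j.$$
These functions depend only on the first $i$ points. For $r\ge-1$, the increment of $\phi^{(r+1)}_{i,j}(t)$ at step $i$ is the conditionally centered version of
$$-a_i\omega_i\,u(t)^*Q_{i-1}u_i\,\phi^{(r)}_{i-1,j}(t_i).$$
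For $r=-1$, this uses $\langle ue_j\rangle=0$.

If $|\phi^{(r)}_{i-1,j}|\le B$ everywhere, this increment is at most $2B/(\varepsilon\mu)$ in modulus. Its conditional variance is at most $a_i^2dB^2/\varepsilon\le\bar a_iB^2/(\varepsilon\mu)$. For $r\ge0$, (9) gives the same bounds for the increment of $L_i^{(r+1)}$ whenever $\|L_{i-1}^{(r)}\|\le B$.

Stop these martingales when a level-$r$ bound first fails. Apply Lemma 1(b) with $R=2B/\mu^2$ and $\tau=C\ell$, and take a union bound over $t$ and $j$. Induction gives
$$\|L_i^{(r)}\|\le(C\ell/\mu^2)^{r+1},\qquad|\phi^{(r)}_{i,j}(t)|\le(C\ell/\mu^2)^{r+1}$$
for all $i,j,t$ and $r\le r_0$, except with probability $(r_0+1)n^{-3}<0.01$. Summing over $r\le r_0$ proves (b). □

### F. Proof of Theorem 1

We take the union $\Omega$ of three samples. The first estimates most of $x_0$, the second covers its remaining directions, and the third detects $x_1$.

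*1) Parameters:* After replacing $\varepsilon$ by $\varepsilon/10$, it suffices to treat $\varepsilon\le1/20$ with leading coefficient $1+7\varepsilon$. Let $\mu$ be a sufficiently large absolute power of $\varepsilon$, to be fixed at the end. Until then, all constants are independent of $\mu$. Take $K$ from Lemma 4 and put
$$s=\lceil k/\mu\rceil,\qquad d=\max\{|J_0|,\lceil s\ell^7K^5\rceil\}.$$
If $(1+7\varepsilon)d\ge n$, use all rows. Otherwise, enlarge $J_0$ to size $d$, which only strengthens (2).

Each sample will have size between $\varepsilon d$ and $n$, so Lemma 2 applies with
$$\Delta\le\mu/K^2.\tag{10}$$
Write $\|g\|_\Omega^2=d^{-1}\sum_{t\in\Omega}|g(t)|^2$, and define
$$\rho=\max\{\|x_1\|,\|x_1\|_1/\sqrt s\},$$
so that $x_1\in\rho\mathcal S$.

*2) First sample:* Draw the sample of Lemma 4 and assume its conclusions. Lemma 2(i), with $h_z=f_z$, $\nu=1$ and $\lambda=\varepsilon$, shows that with probability at least $0.99$,
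$$\sup_{\mathcal S}\|y(f_z)\|\le2.\tag{11}$$

*3) Second sample:* Put $\tau=\varepsilon/10^4$. Call a point heavy if it was drawn more than $4/\tau$ times. There are at most $\tau d/2$ heavy points. Let $y^\circ$ be $y$ with the entries at heavy points set to zero. Then
$$\|y^\circ(g)\|^2\le\frac4{\tau\varepsilon}\|g\|_\Omega^2.\tag{12}$$

Choose $i_0\le m$ with $\tau/16\le\sigma_{i_0}\le\tau/8$. Using this intermediate time keeps the next estimates independent of $\mu$. At most $\tau d/2$ eigenvalues of $Q_{i_0}$ exceed $1/2$.

Consider the vectors $x_0$ that are orthogonal to the corresponding eigenvectors and for which $u^*x_0$ vanishes at every heavy point. They form a subspace of codimension at most $\tau d$. On it, (6) gives
$$\|y^\circ(u^*x_0)\|^2\ge\theta\|x_0\|^2,\qquad\theta=\varepsilon(\tau/16)^5/16.$$
Thus the quadratic form on the left has at most $\tau d$ eigenvalues below $\theta$. Let $\Pi$ be their spectral projector. For all $x_0$,
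$$\|(I-\Pi)x_0\|\le\theta^{-1/2}\|y^\circ(u^*x_0)\|.\tag{13}$$

Apply Lemma 3 with $\Sigma=\Pi+\tau(I-\Pi)$, $v=\Sigma^{1/2}u$, $\delta=1/2$ and $\lceil\varepsilon d\rceil$ points. Denote the empirical mean by $[\cdot]_2$. Except with probability $384\tau/\varepsilon<0.04$,
$$\Pi[uu^*]_2\Pi\succeq\Pi/2,\qquad[uu^*]_2\preceq I/\tau.$$
Consequently,
$$\|\Pi x_0\|\le\sqrt2\Big([|u^*x_0|^2]_2^{1/2}+\tau^{-1/2}\|(I-\Pi)x_0\|\Big).\tag{14}$$

Since $\|u(t)\|^2=d$, the total weight of any point in $[\cdot]_2$ is at most $1/(\tau d)$. Hence $[|g|^2]_2\le\|g\|_\Omega^2/\tau$. Lemma 2(i) also gives $[|f_z|^2]_2\le2$ on $\mathcal S$, with probability at least $0.99$.

Substitute $u^*x_0=f_x-f_{x_1}$ in (13) and (14), and use these bounds with (11) and (12). For an absolute constant $C_1$ independent of $\mu$,
$$\|x_0\|\le\varepsilon^{-C_1}\big(\|f_x\|_\Omega+\rho\big).\tag{15}$$

*4) Third sample:* Let $\Omega_1$ be the set of points of the first sample, and put $\tilde y(g)=d^{-1/2}(g(t))_{t\in\Omega_1}$. Then $y(g)=W\tilde y(g)$, where $W_{it}=\sqrt{\omega_i}$ if $t_i=t$ and $W_{it}=0$ otherwise. We have $\|W\|_F^2\le2d/\varepsilon$ and $\|W\|^2\le K/\varepsilon$.

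Set $B_1=Q_m$, $B_2=L''$ and $B_3=L_mW$. These matrices have operator norm at most $2K$, and
$$\|B_1\|_F^2,\ \|B_2\|_F^2\le100\mu d,\qquad\|B_3\|_F^2\le\mu^{-8}d.$$
Equation (6) becomes
$$x_0=B_1x_0-B_2y(f_{x_1})+B_3\tilde y(f_x)-L'y(f_{x_1}).\tag{16}$$

Draw $\lceil\varepsilon d\rceil$ independent points from the density
$$\nu=\frac12+\frac16\sum_{p=1}^3\frac{\|B_p^*u\|^2}{\|B_p\|_F^2},$$
reading $0/0$ as one. Denote their empirical mean by $[\cdot]_3$. Put $\zeta_z=[uf_z]_3$ and $h_z=u^*L'y(f_z)$. Both $\langle uf_z\rangle$ and $\langle h_z\bar f_z\rangle$ vanish.

Apply Lemma 2(i) to $f_z$ and to $h_z$. For the latter, its hypotheses hold with constant $2K$, by Lemma 4(b) and (11). Apply Lemma 2(ii) to $v=B_p^*u$, with $T=6\|B_p\|_F^2$. Finally, apply it to $v_0(t)=\sqrt d\,\mathbf 1_t$, with $T=2d$. This last function satisfies $\langle v_0v_0^*\rangle\preceq I$ and $\|\langle v_0f_z\rangle\|\le1$.

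By (10) and Markov's inequality, with probability at least $0.99$ the following hold for all $z\in\mathcal S$:
$$\begin{aligned}
\big|[|f_z|^2]_3-\|z\|^2\big|+\big|[h_z\bar f_z]_3\big|&\le C\mu,\\
\|B_1^*\zeta_z\|+\|B_2^*\zeta_z\|&\le C\sqrt{\mu/\varepsilon},\\
\|B_3^*\zeta_z\|+\|[v_0f_z]_3\|&\le C\mu^{-5}.
\end{aligned}\tag{17}$$

*5) Conclusion:* Suppose first that $\rho=\|x_1\|>0$, and take the unit vector $z=x_1/\rho\in\mathcal S$. Then
$$[f_x\bar f_z]_3=\rho[|f_z|^2]_3+\zeta_z^*x_0.$$
Cauchy–Schwarz over distinct points bounds the left side in modulus by $\|f_x\|_\Omega\|[v_0f_z]_3\|$. Insert (16) and use (11) and (17):
$$(1-C\mu)\rho\le C\mu^{-5}\|f_x\|_\Omega+C\sqrt{\mu/\varepsilon}\,(\|x_0\|+2\rho).$$
Now substitute (15), and fix $\mu=\varepsilon^{C_2}$ with $C_2$ sufficiently large. The terms containing $\rho$ on the right are absorbed, leaving $\rho\le\varepsilon^{-C}\|f_x\|_\Omega$.

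In every other case, $\rho=\|x_1\|_1/\sqrt s$. Together with (15), this gives for all $x$
$$\|x\|\le\varepsilon^{-C}\|f_x\|_\Omega+2\varepsilon^{-C_1}\|x_1\|_1/\sqrt s.$$
The last coefficient is at most $1/(4\sqrt k)$, because $s\ge k/\mu$ and $C_2$ is large.

The three samples have at most $(1+7\varepsilon)d$ points in total. This gives (1) and $\|f_x\|_\Omega^2\le2\|A_\Omega x\|^2$, and so proves (2) for vectors. For a matrix, apply it to each column and use Minkowski's inequality. The failure probabilities sum to less than $1/4$. Each density is computed by polynomially many matrix products, inversions and eigendecompositions. □

## III. Multiplexing of Ultrasound Signals

### A. Proposed Approach

Consider $N$ transducer elements whose length-$n$ records have DFT coefficients $X$ and a known passband $J_0$. The system in [1] combines them with random signs, using the compressive multiplexer of [20]. We instead consider a switching network in which each of $N_c$ cables reads one element per clock tick.

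Any linear system with one output per cable and tick needs
$$N_c\ge N|J_0|/n\tag{18}$$
to recover all signals in the passband. We read element $l$ at the instants $\Omega+\tau_l$ modulo $n$, with $\Omega$ from Theorem 1. The shifts spread the load over time, so no analog memory is needed.

### B. Number of Cables

**Corollary 3.** *Let $\Omega$ be as in Theorem 1. There are shifts for which the switching network uses*
$$N_c\le(1+\varepsilon)N|\Omega|/n+3\ell/\varepsilon$$
*cables. The guarantees (2) and (3) hold with column $l$ measured by $A_{\Omega+\tau_l}$.*

*Proof.* A shift multiplies the Fourier coefficients by unimodular numbers. Thus (2) holds for each column, and Minkowski's inequality gives its matrix form. The proof of Corollary 1 is unchanged.

Choose the shifts independently and uniformly. The number of elements read at a given instant is binomial with mean $N|\Omega|/n$. Chernoff's inequality, with parameter $\log(1+\varepsilon)\ge2\varepsilon/3$, shows that it exceeds the stated bound with probability at most $e^{-2\ell}$. Take a union bound over the $n$ instants. □

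Suppose that the second term of (1) is at most $\varepsilon|J_0|$ and that $N|J_0|/n\ge\ell/\varepsilon^2$. The number of cables is then within a factor $1+7\varepsilon$ of (18), although the $k$ extra frequencies are unknown to both the sampler and the decoder.

## IV. Conclusion

When Fourier samples are adapted to a known partial support, each known frequency costs $1+\varepsilon$ samples, and recovery is stable uniformly over the unknown part. Logarithmic factors multiply only the number of unknown frequencies. A weighted construction gives the two-sided isometry needed for hard thresholding.

The results concern frequencies on the DFT grid. Their constants are not optimized, and we make no claim about performance at clinical record lengths. We do not know whether the exponent of the logarithm in (1) can be made independent of $\varepsilon$.
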